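# Reference Policy Programming at the Minimax Rate: POMDP Guarantees Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the guarantees for Partially Observable Reference Policy Programming (PORPP), the POMDP solver of Kim and Kurniawati. We show that its performance loss depends only on the part of the average error that exceeds allowances for the action gap and for the variance of the iterates. For the unmodified synchronous scheme with effective horizon $H$ and $A$ actions, the leading term of the loss after $k$ iterations falls from $\sqrt{H^4\log(A\,\mathcal C_\delta)/k}$ to $\sqrt{H^3\Gamma/k}$, where $\mathcal C_\delta$ is the covering number. Here $\Gamma\le\min\{\log(A\,\mathcal C_\delta),H\log A\}$, and on the history tree $\Gamma=\log A$. Lower bounds show that the leading term is optimal up to a universal constant.

## 1 Introduction

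A Partially Observable Markov Decision Process (POMDP) models an agent that must act without knowing its state [Kaelbling et al., 1998]. Online solvers estimate values from few samples, so their quality depends on how sampling errors build up over the horizon.

Kim and Kurniawati [2025] address this with PORPP, which updates its policy gradually under a Kullback-Leibler (KL) penalty. Their main theorem bounds the loss by the supremum-norm of averaged errors, and their second theorem specialises it to a finite covering of the reachable beliefs. The supremum-norm is costly in two ways. It charges the worst error at every step of a trajectory, although the variance along a trajectory is limited. It also charges for every belief at once, so it can give nothing on an infinite history tree.

Sharper analyses of KL-penalised iteration exist for finite MDPs [Vieillard et al., 2020; Kozuno et al., 2022]. They reach the optimal rate only at high accuracy, and their sampling guarantees use fresh draws at each iteration. PORPP reuses its samples, so its errors are not martingale differences.

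Our first contribution is an error bound that avoids both costs of the supremum-norm (Theorem 1). We use it to show that the last policy of the synchronous scheme attains the minimax rate, with the covering number replaced by a quantity that is finite for every POMDP with finitely many actions (Theorem 2). We then give matching lower bounds (Theorem 3). On the history tree, the two together determine the minimax loss up to a universal constant at every sample size.

## 2 Background and Related Work

### 2.1 POMDP Preliminaries

The state and observation sets $\mathcal S,\mathcal O$ are countable, and there are $2\le A<\infty$ actions. Rewards satisfy $|R(s,a)|\le R_{\max}$. For discount factor $\gamma\in(0,1)$, put $H:=1/(1-\gamma)$ and $Q_{\max}:=HR_{\max}$. At a belief $b$, we write $R(b,a)$ for the expected reward and $P(o\mid a,b)$ for the observation law.

A *belief graph* is a countable set $B$ of nodes, each carrying a belief, with a successor node for every action and every possible observation. We have three examples in mind.

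- The set $\mathcal R_{b_0}$ of beliefs reachable from $b_0$, with Bayes' rule.
- An internal $\delta$-covering $\mathcal E_\delta\subset\mathcal R_{b_0}$ in the 1-norm, with Bayes' rule followed by rounding to a nearest point.
- The *history tree*, whose nodes are the action-observation histories.

The first and third represent the POMDP exactly. A graph is *acyclic* if no path returns to a node. The history tree is acyclic.

A *pair* is an element $z=(b,a)$. For bounded $f:B\to\mathbb R$, let $Pf(z)$ be the mean of $f$ at the successor of $z$, and let
$$\mathbb Vf:=\gamma^2\big[P(f^2)-(Pf)^2\big].$$
Functions of $b$ are also read as functions of $(b,a)$. For a stochastic policy $\pi$ started at $b$, write
$$\langle f\rangle_b^\pi:=\mathbb E_b^\pi\sum_{t\ge0}\gamma^tf(z_t).$$
The value of $\pi$ on the graph is $V^\pi(b)=\langle R\rangle_b^\pi$, and $Q^\pi=R+\gamma PV^\pi$. An optimal policy $\pi^*$ has values $V^*,Q^*$. The *action gap* is $g:=V^*-Q^*\ge0$.

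### 2.2 Covering Numbers and the Information Radius

Kim and Kurniawati assume that $\mathcal R_{b_0}$ is totally bounded and measure complexity by $\mathcal C_\delta=|\mathcal E_\delta|$. We make no such assumption. We measure instead how strongly the choice of policy can influence where the agent goes.

Let $d_b^\pi(z):=\langle\mathbf 1_z\rangle_b^\pi/H$ be the occupancy distribution. Call $\Gamma$ *admissible at $b$* if either

1. some distribution $\nu$ on pairs satisfies $\sup_\pi\mathrm{KL}(d_b^\pi\,\|\,\nu)\le\Gamma$; or
2. the graph is acyclic and $\Gamma=\log A$.

The infimum in the first case is the information radius of the occupancy distributions. Uniform $\nu$ shows that $\log(A|B|)$ is admissible on a finite graph. The value $H\log A$ is admissible on every graph (Lemma 2).

### 2.3 KL-Penalisation and Sample Complexity

PORPP's scheme is a form of Dynamic Policy Programming [Azar et al., 2012]. Vieillard et al. [2020] proved, for bounded iterates, a componentwise error bound that is linear in $H$. With fresh samples and $R_{\max}=1$, it gives loss $\tilde O(H^2/\sqrt k)$. Kozuno et al. [2022] added an entropy penalty and showed that $\tilde O(H^3/\varepsilon^2)$ samples per pair make the last policy $\varepsilon$-optimal when $\varepsilon\le1/H$. For the KL penalty alone, they state the range $\varepsilon\le1/H^2$ without proof. Jia and Lan [2026] obtain the same sample complexity using variance reduction.

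Other algorithms reach this complexity at every accuracy [Li et al., 2024; Chen et al., 2026]. The sharpest result we know is that of Zurek and Chen [2026]. They show that solving the empirical MDP built from $k$ samples per pair loses $O(\sqrt{H^3\log(A|B|/\alpha)/k})$ with probability $1-\alpha$. They also show that the logarithm is necessary for a guarantee at all starting nodes simultaneously. An online planner needs a guarantee only at its current belief, and there we replace $\log(A|B|)$ by $\Gamma$. Sparse sampling [Kearns et al., 2002] is also independent of $|B|$, but needs a higher power of $H$ per pair.

Our proofs borrow several ideas. The summed form of the iteration appears in Vieillard et al. [2020] and Kozuno et al. [2022]. The total-variance method follows Azar et al. [2013], and Chen et al. [2026] apply it to Bellman supersolutions under arbitrary policies. The change of measure is the standard PAC-Bayesian one [Catoni, 2007]. Our decoupling extends the leave-one-out argument of Agarwal et al. [2020] from a fixed point to a sequence of iterates.

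## 3 Guarantees for PORPP

### 3.1 Exact Scheme and Its Perturbations

Fix a temperature $\eta>0$ and put $\ell:=\log(A)/\eta$. Preferences $\hat\Psi_j$ determine a value and a policy by
$$V_j(b):=[\mathcal L_\eta\hat\Psi_j](b):=\tfrac1\eta\log\sum_ae^{\eta\hat\Psi_j(b,a)},\qquad\hat\pi_j(a\mid b):=e^{\eta(\hat\Psi_j(b,a)-V_j(b))}.$$
The scheme with arbitrary bounded errors $\epsilon_j$ is
$$\hat\Psi_{j+1}=\hat\Psi_j-V_j+R+\gamma PV_j+\epsilon_{j+1},\qquad E_j:=\sum_{i=1}^j\epsilon_i.\tag{1}$$
For $\|\hat\Psi_0\|_\infty\le Q_{\max}$, Theorem 1 of Kim and Kurniawati [2025] states that
$$\|Q^*-Q^{\hat\pi_k}\|_\infty\le\frac{2H}{k+1}\Big[\gamma H(4Q_{\max}+\ell)+\sum_{j\le k}\gamma^{k-j}\|E_j\|_\infty\Big].\tag{2}$$

Our bound discards part of each $E_j$. Let $D_i:=\sum_{t<i}(V_t-V^*)$, and let $\bar Q\ge Q_{\max}+\ell$ be an upper bound on $\|V_j\|_\infty$ for $j\le k$. Choose a set $I\subset\{1,\dots,k\}$ containing $k$. For $i\le j$ in $I$, choose weights $\omega_{ji}\ge0$ with $\sum_i\omega_{ji}\le1$. The *excess error* at $j\in I$ is
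$$G_j:=\Big[\,|E_j|-\frac j4\,g-\frac1{48\bar Q}\sum_{i\in I,\,i\le j}\omega_{ji}\frac{\mathbb VD_i}{i}\Big]_+.$$

**Theorem 1.** *Let $\|\hat\Psi_0\|_\infty\le Q_{\max}$. For every such choice and every node $b$,*
$$V^*(b)-V^{\hat\pi_k}(b)\le\frac{16}{3k}\Big[2H\bar Q+\max_{j\in I}\sup_\pi\langle G_j\rangle_b^\pi\Big].$$

*Proof.* See Supplementary Material A. ∎

Taking $I=\{k\}$ and $\omega=0$ recovers the supremum-norm bound of Vieillard et al. [2020] up to a constant. In that case the proof needs $\bar Q$ to bound only the last value $V_k$, and (1) gives
$$\|V_k\|_\infty\le Q_{\max}+\ell+\sum_{j\le k}\gamma^{k-j}\|\epsilon_j\|_\infty.$$
Since $\epsilon_j=E_j-E_{j-1}$, we also recover (2) up to a constant, with its first term smaller by a factor $H$.

The main addition is the variance allowance. The iterates may oscillate and may be correlated with the errors. Theorem 1 says that errors proportional to the resulting variance are harmless, without any need to show that $V_j$ converges.

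### 3.2 Explicit Sampling-Based Scheme

At each pair $(b,a)$, draw a stream of states from $b$ and a stream of observations from $P(\cdot\mid a,b)$. Let $\hat R_j$ be the mean reward of the first $N_j$ states. Let $\hat P_j$ be the empirical successor law of the first $M_j$ observations. The synchronous scheme of Kim and Kurniawati is
$$\hat\Psi_{j+1}=\hat\Psi_j-V_j+\hat R_j+\gamma\hat P_jV_j.\tag{3}$$

**Assumption 1.** All draws are independent, and $\hat\Psi_0$ is deterministic with $\|\hat\Psi_0\|_\infty\le Q_{\max}$. The sizes $N_j,M_j\ge j+1$ are deterministic, non-decreasing and common to all pairs.

The original statement leaves the growth of $N_j,M_j$ unspecified. By Theorem 3, a $k^{-1/2}$ rate needs a linear number of samples.

Fix $k\ge1$ and put $\bar Q:=Q_{\max}+\ell$. Let $J$ be the number of distinct values among $M_0,\dots,M_{k-1}$. Set $\kappa:=1$ for the *fixed budget* $N_j=M_j=k$ $(j<k)$, and $\kappa:=1+\log M_{k-1}$ otherwise. The cost of reusing samples is measured by $\mathfrak d$. We set $\mathfrak d:=0$ on an acyclic graph, and otherwise
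$$\mathfrak d:=\min\Big\{|\mathcal O|\log(2k+1),\ 4HJ\big(\log k+J\log(3H)\big)^2\Big\}.$$

**Theorem 2.** *Let Assumption 1 hold, let $\Gamma$ be admissible at $b$, and put $\Lambda:=\Gamma+\log(10/\alpha)$ for $\alpha\in(0,1)$. With probability at least $1-\alpha$,*
$$V^*(b)-V^{\hat\pi_k}(b)\le80\,Q_{\max}\sqrt{\frac{H\Lambda}{k}}+\frac{1600\,\kappa^2(\Lambda+\kappa+\mathfrak d)H\bar Q}{k}.\tag{4}$$
*If $B$ is finite and $\Gamma=\log(A|B|)$, this holds at all nodes simultaneously.*

*Proof.* See Supplementary Material B and C. ∎

The first consequence is in the setting of Kim and Kurniawati's second theorem. Write $Q^*_{\mathcal R}$ for the optimal action-value of the POMDP itself. As in their paper, action-values on $\mathcal E_\delta$ extend to $\mathcal R_{b_0}$ by one rounded backup.

**Corollary 1.** *Run (3) on $\mathcal E_\delta$ and take $\Gamma=\log(A\,\mathcal C_\delta)$. With probability at least $1-\alpha$, $\|Q^*_{\mathcal R}-Q^{\hat\pi_k}\|_\infty$ is at most the right-hand side of (4) plus $\gamma\delta HQ_{\max}$.*

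Their coefficient of $\sqrt{\Lambda/k}$ has order $HQ_{\max}+\gamma H^3\ell$. Ours has order $\sqrt H\,Q_{\max}$ at every temperature.

To read the second term, take $R_{\max}=1$ and $\ell\le Q_{\max}$, and ignore logarithms. If $|\mathcal O|$ is bounded, then $H^3/\varepsilon^2$ iterations and samples per pair suffice for every $\varepsilon\le H$, apart from the rounding term. For arbitrary $\mathcal O$, use the doubling schedule $N_j=M_j=2^{\lceil\log_2(j+1)\rceil}$. The second term is then of order $H^3/k$, as theirs is, and the rate is optimal for $\varepsilon\le1$. With one new sample per iteration on a cyclic graph, our second term has a factor $|\mathcal O|$ that their stated bound lacks.

The second consequence has no counterpart in their analysis.

**Corollary 2.** *Run (3) on the history tree of any POMDP, with fixed budget $k$ and $\ell\le Q_{\max}$. For a universal constant $C$, with probability at least $1-\alpha$,*
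$$V^*(b_0)-V^{\hat\pi_k}(b_0)\le C\,Q_{\max}\min\Big\{1,\sqrt{H\log(A/\alpha)/k}\Big\}.$$

*Proof of the corollaries.* See Supplementary Material C. ∎

This is the true loss in the POMDP, and it involves neither $\delta$, $|\mathcal S|$ nor $|\mathcal O|$. The policy at a given history depends on finitely many draws, so it can be evaluated on demand. As with sparse sampling, the bound concerns samples per pair and does not imply polynomial running time.

Bound (2) cannot give such a result. Take one observation and two states with rewards $\pm R_{\max}$, redrawn uniformly at each step. Almost surely some pair of the tree draws only the positive state in its first $N_{k-1}$ samples. Then $\|E_k\|_\infty=kR_{\max}$, and the right-hand side of (2) is at least $Q_{\max}$.

## 4 Hard Instances

### 4.1 Problem Scenarios

Let $\gamma\ge1/2$ and $p:=1-\gamma$. A *risky move* pays $R_{\max}$ and may crash into an absorbing state with zero reward. It crashes with probability $p$, or with probability $p(1-\varepsilon)$ if it is *good*. The two observations report whether the agent has crashed, so all beliefs are point masses. The planner does not know which moves are good. This gadget is adapted from Azar et al. [2013].

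**Endless Maze.** The live states are the finite action strings. Every action is a risky move that appends itself to the string. Each live state has one good action. We sample on the history tree.

**Hidden Refuge.** A deterministic $A$-ary tree of depth $d$, with $1\le d\le H$, pays no reward. At each leaf, one action is a risky move that stays at the leaf, and the others crash and pay nothing. One leaf has a good move. We sample on $\mathcal R_{b_0}$, which equals $\mathcal E_\delta$ for $\delta<2$.

### 4.2 Results and Discussion

**Theorem 3.** *There is a universal $c>0$ with the following property. For each scenario and each planner that sees $k$ samples per pair, some placement of the good moves makes the expected loss at $b_0$ at least*
$$c\,Q_{\max}\min\big\{1,\sqrt{H\Gamma/k}\big\}.$$
*Here $\Gamma=\log A$ in the Endless Maze, and $\Gamma=\log(A\,\mathcal C_\delta)\asymp d\log A$ in the Hidden Refuge.*

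*Proof.* See Supplementary Material D. ∎

Integrating Corollary 2 over $\alpha$ shows that the minimax expected loss on history trees is
$$\Theta\Big(Q_{\max}\min\big\{1,\sqrt{H\log A/k}\big\}\Big)$$
for all $k$, all $A$ and all $\gamma\ge1/2$, and that scheme (3) attains it. The second scenario shows that cycles can raise $\Gamma$ to any order between $\log A$ and $H\log A$.

Kim and Kurniawati also state an asynchronous bound, in which $k$ is replaced by the number of traversals of the visited pairs. Such a bound needs a further condition on the order of updates.

**Proposition 1.** *For every $\gamma$ and $\eta$, there is a deterministic POMDP with four states and two actions such that the following holds. For every $n$, some sequence of single-pair updates from $\hat\Psi_0=0$, followed by $n$ complete sweeps, leaves $\|Q^*-Q^{\hat\pi}\|_\infty\ge\gamma^2R_{\max}/4$.*

*Proof.* See Supplementary Material D. ∎

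## 5 Summary

The loss of PORPP's underlying scheme is bounded by its average excess error along trajectories. As a result, the synchronous scheme with sample reuse has a minimax-optimal leading term, and its guarantee at the current belief needs no covering assumption.

We do not know whether $\mathfrak d$ can be removed from the lower-order term on cyclic graphs. A finite-time guarantee for the asynchronous tree search used in practice also remains open.

# Supplementary Material

We fix the starting node $b$ and omit it from $\langle\cdot\rangle^\pi$. All norms are supremum-norms.

## A Proof of Theorem 1

For bounded $f:B\to\mathbb R$, telescoping gives
$$\langle f-\gamma Pf\rangle^\pi=f(b).\tag{5}$$
In particular, the loss $L(\pi):=V^*(b)-V^\pi(b)$ equals $\langle g\rangle^\pi$.

**Lemma 1.** *For every bounded $f$ and every $\pi$,*
$$\langle\mathbb Vf\rangle^\pi\le2\|f\|\big[f(b)+2\langle(\gamma Pf-f)_+\rangle^\pi\big].$$

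*Proof.* We have $\mathbb Vf\le[\gamma P(f^2)-f^2]+[f^2-(\gamma Pf)^2]$. By (5), the first bracket contributes $-f(b)^2\le0$. The second is at most $2\|f\|\,|f-\gamma Pf|$. Now use $|x|=x+2(-x)_+$ and (5). ∎

Put $K:=2H\bar Q$ and $\mathcal G:=\max_{j\in I}\sup_\pi\langle G_j\rangle^\pi$, and define
$$X:=\max_{j\in I}\sup_\pi\Big\{\langle|E_j|\rangle^\pi-\tfrac j2L(\pi)\Big\}\in[0,\infty).$$

**Step 1: the loss is controlled by $X$.** Sum (1) and use $R+\gamma PV^*-V^*=-g$ to obtain
$$\gamma PD_j-D_j=\hat\Psi_j-\hat\Psi_0+jg-E_j.\tag{6}$$
By (5), every $\pi$ therefore satisfies
$$D_j(b)+jL(\pi)=\langle E_j\rangle^\pi+\langle\hat\Psi_0-\hat\Psi_j\rangle^\pi.$$

Let $j\in I$. Since $\hat\Psi_j\le V_j$, we have $\hat\Psi_j-\hat\Psi_0\le2\bar Q$. Taking $\pi=\pi^*$ gives $D_j(b)\ge-(X+K)$.

Entropy is at most $\log A$, so the mean of $\hat\Psi_j$ under $\hat\pi_j$ is at least $V_j-\ell$ at every node. Hence $\langle\hat\Psi_0-\hat\Psi_j\rangle^{\hat\pi_j}\le H(Q_{\max}+\bar Q+\ell)\le K$. Taking $\pi=\hat\pi_j$ gives $D_j(b)+\frac j2L(\hat\pi_j)\le X+K$. Thus
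$$D_j(b)\le X+K\quad(j\in I),\qquad kL(\hat\pi_k)\le4(X+K).\tag{7}$$

**Step 2: the variance is controlled by $X$.** Let $i\in I$. By (6), $(\gamma PD_i-D_i)_+\le2\bar Q+ig+|E_i|$. So for every $\pi$,
$$\langle(\gamma PD_i-D_i)_+\rangle^\pi\le X+K+\tfrac32iL(\pi).$$
Lemma 1, (7) and $\|D_i\|\le2i\bar Q$ now give
$$\langle\mathbb VD_i\rangle^\pi\le12\,i\bar Q\,\big[X+K+iL(\pi)\big].$$

**Step 3: solving for $X$.** By the definition of $G_j$ and Step 2,
$$\langle|E_j|\rangle^\pi\le\mathcal G+\tfrac j4L(\pi)+\tfrac14\big[X+K+jL(\pi)\big].$$
Hence $X\le\mathcal G+\frac14(X+K)$, which rearranges to $X+K\le\frac43(\mathcal G+K)$. Substituting in (7) proves the theorem. ∎

## B Change of Measure and Decoupling

Call random variables $Y(z)\ge1$ a *$y$-family* if $\mathbb EY(z)\le y$ for every pair $z$. On an acyclic graph we require more. There $Y(z)$ must depend only on the samples at $z$ and at the descendants of $z$, and its conditional mean given the samples at all other pairs must be at most $y$.

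**Lemma 2.** *The value $H\log A$ is admissible on every graph. If $\Gamma$ is admissible at $b$ and $Y$ is a $y$-family, then with probability at least $1-\alpha/2$,*
$$\sup_\pi\langle\log Y\rangle^\pi\le H\big[\Gamma+\log(2y/\alpha)\big].$$
*For finite $B$ and $\Gamma=\log(A|B|)$, one event serves for all $b$.*

*Proof.* Let $T$ be independent with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\mu^\pi$ be the law of the path $(z_0,\dots,z_T)$ under $\pi$. Then $z_T\sim d_b^\pi$ and $\langle f\rangle^\pi=\mathbb E_{\mu^\pi}\sum_{t\le T}f(z_t)$.

For the uniform policy $u$, the density of $\mu^\pi$ with respect to $\mu^u$ is at most $A^{T+1}$. Hence $\mathrm{KL}(\mu^\pi\|\mu^u)\le H\log A$. Data processing gives the first claim, with $\nu=d_b^u$.

For the second claim we use the Donsker–Varadhan inequality $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\phi$.

In case 1 of admissibility, Markov's inequality gives $\sum_z\nu(z)Y(z)\le2y/\alpha$ with probability at least $1-\alpha/2$. This event involves only $\nu$. Take $\mu=d_b^\pi$ and $\phi=\log Y$, and multiply by $H$.

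In case 2, fix a path $z_0,\dots,z_t$. The variables $Y(z_1),\dots,Y(z_t)$ do not depend on the samples at $z_0$. Integrating out the samples at $z_0$, then at $z_1$, and so on, gives $\mathbb E\prod_i(Y(z_i)/y)\le1$. Put $\phi:=\sum_{t\le T}\log(Y(z_t)/y)$. By Markov's inequality, $\mathbb E_{\mu^u}e^\phi\le2/\alpha$ with probability at least $1-\alpha/2$. On that event, every $\pi$ satisfies
$$\langle\log Y\rangle^\pi-H\log y\le H\log A+\log(2/\alpha).\qquad∎$$

From now on the iterates follow (3). Put $q_j:=\hat R_j+\gamma\hat P_jV_j$. At each node, $e^{\eta V_{j+1}}$ is the mean of $e^{\eta q_j}$ under $\hat\pi_j$. By induction, $\|V_j\|\le\bar Q$ and $\|q_j\|\le\bar Q$. We take
$$I:=\{k\}\cup\{1\le i<k:M_i>M_{i-1}\},\qquad|I|=J.$$

**Lemma 3.** *For each pair $z$ and each $i\in I$, there is a family $\mathcal F_{z,i}$ of at most $e^{\mathfrak d}$ functions on the successors of $z$, determined by the samples at the other pairs. Every member is bounded by $2i\bar Q$, and some member is within $\bar Q$ of $D_i$ on those successors.*

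*Proof.* The iterates at a node depend only on the samples at nodes reachable from it. On an acyclic graph we can therefore take $\mathcal F_{z,i}=\{D_i\}$.

Otherwise it suffices to approximate $W_i:=\sum_{t<i}V_t$ to within $\bar Q$. We then subtract $iV^*$ and clip to $[-2i\bar Q,2i\bar Q]$. Since $\|W_i\|\le k\bar Q$, a grid of mesh $\bar Q$ on the successors does this with at most $(2k+1)^{|\mathcal O|}$ functions.

For the other bound, put $S_j:=\hat\Psi_j+W_j=\hat\Psi_0+\sum_{i<j}q_i$. Then $W_{j+1}=\mathcal L_\eta S_j$, and $\|S_j\|\le k\bar Q$ for $j<k$. For $1\le j<k$, summation by parts gives
$$S_j=\hat\Psi_0+\sum_{i<j}\hat R_i+\gamma\hat P_{j-1}W_j-\gamma\sum_{i\in I,\,i<j}(\hat P_i-\hat P_{i-1})W_i.$$
For a deterministic sequence $u=(u_0,\dots,u_{k-1})$, define $W^u$ by the same recursion, with the single entry $S_j(z)$ overwritten by $u_j$ at each step. Then $W^u$ does not use the samples at $z$. Put $e_j:=\|W_j^u-W_j\|$, so that $e_0=0$. Since $\mathcal L_\eta$ is non-expansive,
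$$e_{j+1}\le|u_j-S_j(z)|+\gamma e_j+2\sum_{i\in I,\,i<j}e_i.\tag{8}$$

Set $m:=k(3H)^J$, $\rho:=k\bar Q/m$ and $n:=\lceil H\log m\rceil$, so that $\gamma^nk\bar Q\le\rho$. Let $u$ range over the sequences with values in $\rho\mathbb Z\cap[-k\bar Q,k\bar Q]$ that vanish outside the windows $[t-n,t)$, $t\in I$. One of them is within $\rho$ of $S_j(z)$ throughout the windows. For that sequence and $t\in I$, unrolling (8) gives
$$e_t\le H\rho+H\gamma^nk\bar Q+2H\sum_{i\in I,\,i<t}e_i\le2H\Big(\rho+\sum_{i\in I,\,i<t}e_i\Big).$$
The last bracket grows by a factor of at most $3H$ at each element of $I$. Hence $e_t\le\rho(3H)^J=\bar Q$.

Finally, $m\ge3$, so the logarithm of the number of sequences is at most $Jn\log(2m+1)\le4HJ\log^2m$. ∎

## C Proof of Theorem 2 and Its Corollaries

Since $e^x\le1+x+x^2$ for $|x|\le1$, martingale differences $\xi_t$ with $|\xi_t|\le1$ satisfy
$$\mathbb E\exp\Big\{\sum_t\xi_t-\sum_t\mathbb E[\xi_t^2\mid\text{past}]\Big\}\le1.\tag{9}$$

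Put $\Delta_i:=\hat P_i-P$, $n_i:=\min\{N_i,M_i\}$ and $\beta_i:=1-M_{i-1}/M_i$. For $1\le i<k$, $\beta_i$ vanishes unless $i\in I$. Using $\beta_i\le\log(M_i/M_{i-1})$ and $n_i\ge i+1$, both definitions of $\kappa$ give
$$1+\sum_{i=1}^{k-1}\beta_i\le\kappa,\qquad\sum_{i=0}^{k-1}\frac1{n_i}\le\kappa,\qquad\log J\le\kappa.$$
Split the accumulated error as $E_j=\sum_{i<j}\epsilon_i^*+F_j$, where
$$\epsilon_i^*:=\hat R_i-R+\gamma\Delta_iV^*,\qquad F_j:=\gamma\sum_{i<j}\Delta_i(D_{i+1}-D_i).$$

**Step 1: the error at $V^*$.** Put $s:=H\Lambda$ and $\lambda_i:=\min\{1,\sqrt{s/n_i}\}/(2Q_{\max})$. At each pair define
$$Y_i:=1+\sum_\pm e^{N_i[\pm\lambda_i(\hat R_i-R)-\lambda_i^2R_{\max}^2]}+\sum_\pm e^{M_i[\pm\lambda_i\gamma\Delta_iV^*-\lambda_i^2\mathbb VV^*]}.$$
By (9), $\mathbb EY_i\le5$. Taking logarithms gives
$$|\epsilon_i^*|\le\lambda_i(R_{\max}^2+\mathbb VV^*)+c_i\log Y_i,\qquad c_i:=\frac2{n_i\lambda_i}.$$
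Since $\sum_{i<k}n_i^{-1/2}\le2\sqrt k$, we have
$$\sum_{i<k}\lambda_i\le\frac{\sqrt{sk}}{Q_{\max}},\qquad\bar c:=\sum_{i<k}c_i\le4Q_{\max}\big(\kappa+2\sqrt{k/s}\big).$$
The average $Y:=\sum_ic_iY_i/\bar c$ depends only on the samples at its own pair, so it is a $5$-family. By concavity of the logarithm,
$$U:=\sum_{i<k}|\epsilon_i^*|\le\frac{\sqrt{sk}}{Q_{\max}}(R_{\max}^2+\mathbb VV^*)+\bar c\log Y.$$

Since $\gamma PV^*-V^*\le R_{\max}$, Lemma 1 gives $\langle\mathbb VV^*\rangle^\pi\le6Q_{\max}^2$ for every $\pi$. Also $HR_{\max}^2\le Q_{\max}^2$. By Lemma 2, with probability at least $1-\alpha/2$ we have $\sup_\pi\langle\log Y\rangle^\pi\le s$. On that event,
$$\sup_\pi\langle U\rangle^\pi\le15\,Q_{\max}\sqrt{H\Lambda k}+4\kappa\Lambda HQ_{\max}.\tag{10}$$

**Step 2: the error due to the iterates.** Let $\Xi_i:=M_i\Delta_i-M_{i-1}\Delta_{i-1}$, the centred sum of the observations first used in round $i$. Then $\Delta_i-\Delta_{i-1}=\Xi_i/M_i-\beta_i\Delta_{i-1}$. Summation by parts gives
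$$F_j=\gamma\Delta_{j-1}D_j+\sum_{i=1}^{j-1}\beta_i\gamma\Delta_{i-1}D_i-m_j,\qquad m_j:=\gamma\sum_{i=1}^{j-1}\frac{\Xi_iD_i}{M_i}.\tag{11}$$

Put $v_i:=\mathbb VD_i/i$ and $\theta:=1/(144\kappa\bar Q)$. The function $D_i$ is determined before round $i$. So $m_j$ is a sum of martingale differences, one per observation, each bounded by $4i\bar Q/M_i\le4\bar Q$. Their conditional variances sum to
$$\sum_{i<j}\beta_i\frac{\mathbb VD_i}{M_i}\le\sum_{i<j}\beta_iv_i.$$

At each pair $z$ define
$$Z:=1+\sum_{i\in I}\sum_{f\in\mathcal F_{z,i}}\sum_\pm e^{M_{i-1}[\pm(\theta/i)\gamma\Delta_{i-1}f-(\theta/i)^2\mathbb Vf]}+\sum_{j\in I}\sum_\pm e^{\pm\theta m_j-\theta^2\sum_{i<j}\beta_iv_i}.$$
Each exponential has mean at most one by (9). For those in the first sum, condition on the samples at the other pairs. On an acyclic graph this conditioning also fixes every $D_i$ on the successors of $z$, so the bound holds conditionally for the second sum too. Thus $Z$ is a $5Je^{\mathfrak d}$-family. By Lemma 2, with probability at least $1-\alpha/2$,
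$$\sup_\pi\langle\log Z\rangle^\pi\le H(\Lambda+\kappa+\mathfrak d).\tag{12}$$

Take logarithms in the definition of $Z$ and use $M_{i-1}\ge i$. For $i,j\in I$ and $f\in\mathcal F_{z,i}$,
$$|\gamma\Delta_{i-1}f|\le\frac{\theta\,\mathbb Vf}{i}+\frac{\log Z}\theta,\qquad|m_j|\le\theta\sum_{i<j}\beta_iv_i+\frac{\log Z}\theta.$$
Choose $f$ within $\bar Q$ of $D_i$. Then $|\Delta_{i-1}(D_i-f)|\le2\bar Q$ and $\mathbb Vf\le2\mathbb VD_i+2\bar Q^2$. Hence
$$|\gamma\Delta_{i-1}D_i|\le2\theta v_i+3\bar Q+\theta^{-1}\log Z.$$
Set $\omega_{jj}:=1/\kappa$ and $\omega_{ji}:=\beta_i/\kappa$ for $i<j$. These weights sum to at most one. Since $3\theta\kappa=1/(48\bar Q)$, equation (11) gives
$$|F_j|\le\frac1{48\bar Q}\sum_{i\in I,\,i\le j}\omega_{ji}v_i+3\kappa\bar Q+288\kappa^2\bar Q\log Z\qquad(j\in I).$$

**Step 3: conclusion.** The first term on the right is the variance allowance in $G_j$. Therefore
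$$G_j\le U+3\kappa\bar Q+288\kappa^2\bar Q\log Z.$$
With probability at least $1-\alpha$, both (10) and (12) hold. In that case
$$2H\bar Q+\max_{j\in I}\sup_\pi\langle G_j\rangle^\pi\le15\,Q_{\max}\sqrt{H\Lambda k}+297\kappa^2(\Lambda+\kappa+\mathfrak d)H\bar Q.$$
Theorem 1 now gives (4). The simultaneous statement follows from the last sentence of Lemma 2. ∎

**Proof of Corollary 1.** The optimal POMDP value $V^*_{\mathcal R}$ is a supremum of linear functions of the belief, with coefficients bounded by $Q_{\max}$. It is therefore $Q_{\max}$-Lipschitz in the 1-norm. Put $e:=\max_{\mathcal E_\delta}|V^*_{\mathcal R}-V^*|$. The two Bellman equations give
$$e\le\|Q^*_{\mathcal R}-Q^*\|\le\gamma(\delta Q_{\max}+e),$$
so $\|Q^*_{\mathcal R}-Q^*\|\le\gamma\delta HQ_{\max}$. Add $\|Q^*-Q^{\hat\pi_k}\|\le\|V^*-V^{\hat\pi_k}\|$ and apply Theorem 2. ∎

**Proof of Corollary 2.** Here $\kappa=1$, $\mathfrak d=0$, $\Gamma=\log A$ and $\bar Q\le2Q_{\max}$. If $k\ge H\Lambda$, the second term of (4) is at most a constant times the first. Otherwise use the trivial bound $2Q_{\max}$. ∎

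## D Proofs for Section 4

**Proof of Theorem 3.** We place the good moves uniformly at random and bound the average loss.

First suppose that one of $n\ge2$ risky moves is good, and that each is sampled $k$ times. Take
$$\varepsilon:=\tfrac12\min\big\{1,\sqrt{H\log n/k}\big\}.$$
Let $\mathbb E_0$ refer to the law with no good move, and let $r_i$ be the likelihood ratio for move $i$ being good. Then
$$\mathbb E_0r_i^2=\Big(1+\frac{p\varepsilon^2}{1-p}\Big)^k\le e^{2kp\varepsilon^2}\le\sqrt n.$$
The posterior probabilities $w_i=r_i/\sum_jr_j$ therefore satisfy
$$\mathbb E\max_iw_i=\frac1n\mathbb E_0\max_ir_i\le\frac1n\Big(\sum_i\mathbb E_0r_i^2\Big)^{1/2}\le n^{-1/4}.\tag{13}$$

*Hidden Refuge.* Take $n=A^d$. The optimal value at the good leaf exceeds that at any other leaf by
$$\frac{R_{\max}}{p+\gamma p(1-\varepsilon)}-\frac{R_{\max}}{p+\gamma p}\ge\frac{\varepsilon Q_{\max}}8.$$
By (13), the policy misses the good leaf with probability at least $1-2^{-1/4}$. Since $\gamma^d\ge\gamma^H\ge1/4$, the expected loss is at least a constant times $\varepsilon Q_{\max}$. Finally, $n\le\mathcal C_\delta\le2n$, so $\log n\le\log(A\,\mathcal C_\delta)\le3\log n$.

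*Endless Maze.* Take $n=A$, with independent placements at the live states. The posteriors $w(h,\cdot)$ are then independent and identically distributed over strings $h$. Every live state has optimal value at least $Q_{\max}/2$, so every bad action has gap at least $p\varepsilon Q_{\max}/4$.

Put $T:=\lceil H\rceil$. Along any string, the discounted probability of surviving to depth $t<T$ is at least $\gamma^{2t}\ge1/16$. A policy induces a distribution over strings. Given the samples, its expected loss is therefore at least $p\varepsilon Q_{\max}\Sigma/64$, where
$$\Sigma:=\min_{a_0,\dots,a_{T-1}}\ \sum_{t<T}\big[1-w(a_0\cdots a_{t-1},a_t)\big].$$

Let $\lambda:=10\log A$. For the largest posterior weight, convexity gives $e^{-\lambda(1-w)}\le w+e^{-\lambda}$. All other weights are at most $1/2$. By (13),
$$\mathbb E\sum_ae^{-\lambda(1-w(h,a))}\le A^{-1/4}+A^{-4}\le A^{-1/8}.$$
The last inequality holds at $A=2$, and the ratio of its two sides decreases in $A$. Summing over strings and using independence gives $\mathbb Ee^{-\lambda\Sigma}\le A^{-T/8}$. By Jensen's inequality, $\mathbb E\Sigma\ge T/80$. The expected loss is thus at least $\varepsilon Q_{\max}/5120$. ∎

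**Proof of Proposition 1.** From the initial state, both actions pay nothing and lead to a state $x$. At $x$, action 1 pays nothing and leads to an absorbing state with reward $R_{\max}$. Action 2 pays $r:=\gamma R_{\max}/2$ and leads to an absorbing state with reward zero. Action 2 has gap at least $r$.

A single-pair update adds $q-V(b)$ to $\hat\Psi(b,a)$, where $q=(R+\gamma PV)(b,a)$. The new value $V(b)$ lies between the old value and $q$. Hence $|V|\le\bar Q$ and $|q|\le\bar Q$ throughout.

At first, update only at $x$, so that the two targets stay at $\gamma\ell$ and $\gamma\ell+r$. Update action 1 when $V(x)\ge\gamma\ell+r/2$, and action 2 otherwise. Each update of action 2 raises its preference by at least $r/2$. This can happen only finitely often, because $\hat\Psi\le V\le\bar Q$. Each update of action 1 lowers its preference by at least $r/2$. So $\hat\Psi(x,1)$ can be made arbitrarily negative.

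The next $n$ sweeps raise $\hat\Psi(x,1)$ by at most $2n\bar Q$. If the first phase is long enough, we still have $\hat\pi(1\mid x)\le1/2$ afterwards. The action-value loss at the initial state is then at least $\gamma r/2=\gamma^2R_{\max}/4$. ∎
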